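# Universal Label Distribution Approximation in Grand-Canonical Lattice Models Requires Interaction Energies Proportional to Volume

Claude

*Autonomous unpublished manuscript*

## Abstract

Chalk and Winfree showed that molecules with nearest-neighbor pairwise interactions, at grand-canonical equilibrium on a cubic lattice, can approximate any distribution of label patterns that respects the symmetries of the model. Their construction uses very strong repulsion. We determine how strong the interactions must be when the number of species and their chemical potentials are unrestricted. Consider anisotropic molecules on a periodic cubic lattice with $n$ sites and $q$ labels, with pair energies confined to an interval of width $J\,kT$. We prove that the best achievable Kullback–Leibler divergence, in the worst case over Euclidean-invariant targets, is

$$\max\{0,\ n\ln q-10J\}$$

up to an additive $O(\log nq)$. Universality therefore sets in at $J=\frac1{10}n\ln q+O(\log nq)$, and no diversity of species can compensate for weaker bonds. The constant is the number of bonds joining two neighboring molecules to their surroundings. For isotropic molecules with a fixed boundary, the threshold lies asymptotically between $\frac1{10}n\ln q$ and $\frac13 n\ln q$.

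**Keywords and phrases** universality, molecular programming, interaction strength, lower bounds, Markov random fields

## 1 Introduction

Weak bonds keep a material fluid. The condensates of a living cell can flow, dissolve and form again [3] because contacts between their molecules are easily broken. Strong and specific bonds, in contrast, let engineers place hundreds of distinct components at prescribed positions [10]. A synthetic material that is both elaborately patterned and quickly rearranged would need some of each quality. One might hope to get both from a very large number of weakly interacting species.

The *Boltzmann liquids* framework [4] makes this hope precise. It treats a mixture on a lattice as a stochastic neural network, with pair energies as its weights. Chalk and Winfree [5] proved that such mixtures are universal. If each species carries one of $q$ visible labels, then any suitably symmetric distribution of label patterns on $n$ sites can be approximated by a choice of species and energies. For a target of full support, their proof sets the penalty for an unintended contact to order $n^2\ln q$ in units of $kT$. They note that the resulting system resembles a crystal, and they ask which forms of universality remain possible with energies near $kT$.

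Two standard arguments fall short here. Counting parameters gives nothing, because a weakly interacting mixture may have arbitrarily many species. The thermal area law [16] does apply to any number of species: if pair energies span $J\,kT$, the mutual information across a cut is at most $J$ times the number of bonds cut. But labels carry at most $\ln q$ nats per site, so on the cubic lattice this argument can force $J$ only to order $n^{1/3}\ln q$.

In this paper, we close the gap between $n^{1/3}$ and $n^2$ for the label observable. We first show that the effect of a mixture on its labels can be summarized in about $e^{10J}$ bits, up to polynomial factors, however many species it has. Most targets have no such summary unless $J$ is about $\frac1{10}n\ln q$. We then give a construction with anisotropic molecules that reaches this threshold for every Euclidean-invariant target. It also matches the lower bound, up to logarithmic terms, at every smaller strength. In that model, each additional $kT$ below the threshold removes ten nats of worst-case error. For isotropic molecules with a boundary, we determine the order of the threshold but not its constant.

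## 2 Lattice Models with Bounded Interactions

### 2.1 Model assumptions

We use the two models proved universal in [5]. Each site holds one molecule, only nearest neighbors interact, and molecules exchange freely with a reservoir. The set of species is finite but may be arbitrarily large, and chemical potentials are arbitrary. The observer sees the label at every site.

### 2.2 Model formalization

Let $V=\{0,\dots,L-1\}^3$ with $L\ge3$, and let $K$ be a set of labels. We write

$$n=|V|,\qquad q=|K|\ge2,\qquad N=n\ln q .$$

A *bond* is a pair of neighboring sites. A *system* consists of a set of species $M$, a labeling $\mathcal K:M\to K$, chemical potentials $G_i$, and pair energies. The energy $G(\sigma)$ of a configuration $\sigma:V\to M$ is the sum of the chemical potentials over sites and the pair energies over bonds. Its probability is $P(\sigma)=e^{-G(\sigma)/kT}/Z$. The *label distribution* $P_{\mathcal K}$ is the law of $\mathcal K\circ\sigma\in K^V$.

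#### 2.2.1 Anisotropic model

The lattice is periodic. A species is a pair $(a,o)$ of a type $a$ and an orientation $o$, one of the 24 rotations of the cube. Labels and chemical potentials depend only on the type. The pair energy $G^{\hat u}_{i,j}$ depends on the unit displacement $\hat u$ from $i$ to $j$. It must satisfy $G^{\hat u}_{i,j}=G^{-\hat u}_{j,i}$, and it must be unchanged when one rotation is applied to $\hat u$ and to both orientations.

A *Euclidean motion* is one of the $24n$ maps $p\mapsto op+d \pmod L$. These motions preserve energy, so $P_{\mathcal K}$ is *Euclidean invariant*: $P_{\mathcal K}(\beta\circ g)=P_{\mathcal K}(\beta)$ for every motion $g$. The *targets* of this model are the Euclidean-invariant distributions on $K^V$.

#### 2.2.2 Isotropic model with a boundary

Pair energies $G_{i,j}=G_{j,i}$ do not depend on direction. The lattice is not periodic. Each site of $\{-1,\dots,L\}^3\setminus V$ holds its own fixed boundary species. All distributions on $K^V$ are targets.

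#### 2.2.3 Strength and approximation error

▶ **Definition 1.** The *strength* of a system is the difference between its largest and smallest pair energies, divided by $kT$. The *worst-case error* of a model at strength $J$ is

$$\mathcal E(J)=\sup_Q\ \inf\ D_{\mathrm{KL}}(Q\,\|\,P_{\mathcal K}),$$

where $Q$ ranges over targets and the infimum is over systems of strength at most $J$. Divergences use natural logarithms.

We use a difference because adding a constant to all pair energies changes no probability. Our main result is the following.

▶ **Theorem 2.** *There is an absolute constant $C$ such that the following hold for all $L\ge3$, $q\ge2$, $J\ge0$ and $0<\varepsilon\le1$.*

*(a) In the anisotropic model,*

$$\big|\,\mathcal E(J)-\max\{0,N-10J\}\,\big|\le C\ln(nq).$$

*Moreover, $\mathcal E(J)\le\varepsilon$ whenever $J\ge N/10+C\ln(nq)+\ln(1/\varepsilon)$.*

*(b) In the isotropic model with a boundary, $\mathcal E(J)\ge N-10J-C\ln(nq)$. Moreover, $\mathcal E(J)\le\varepsilon$ whenever $J\ge N/3+CL^2\ln q+\ln(1/\varepsilon)$.*

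Section 3 proves the lower bounds and Section 4 the upper bounds.

#### 2.2.4 A common form for both models

A *pair system of strength at most $J$* on a simple graph $(V,E)$ assigns to each site $v$ a finite set $M_v$ of labeled states and a probability distribution $\mu_v$ on $M_v$. It assigns to each bond $e=uv$ a weight $W_e:M_u\times M_v\to[e^{-J},1]$. Its distribution is

$$P(\sigma)\ \propto\ \prod_{v\in V}\mu_v(\sigma_v)\prod_{e=uv\in E}W_e(\sigma_u,\sigma_v).$$

A system of strength at most $J$ in either model has this form, on a graph of maximum degree six. To see this, subtract the smallest pair energy from all pair energies, and absorb chemical potentials and boundary interactions into the $\mu_v$.

## 3 Impossibility of Universality with Weak Interactions

We show that all pair systems of a given strength are covered by a finite list of distributions, whose length does not depend on the number of states.

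▶ **Theorem 3.** *For each $\Delta\ge2$ there is a constant $C_\Delta$ with the following property. For every graph with $n\ge2$ sites and maximum degree at most $\Delta$, every $q\ge2$ and every $J\ge0$, there is a set $\mathcal R$ of distributions on $K^V$ with*

$$\ln|\mathcal R|\le e^{(2\Delta-2)J}\,\big(nq(J+1)\big)^{C_\Delta}$$

*such that every pair system of strength at most $J$ satisfies $P_{\mathcal K}\le23R$ pointwise for some $R\in\mathcal R$.*

The exponent has a simple origin. On the cubic lattice, two neighboring molecules touch their surroundings through ten bonds, so the surroundings can reweight the states of the pair by a factor of at most $e^{10J}$. This suggests that about $e^{10J}$ sampled entries of the pair's interaction table should suffice.

The difficulty is to sample all tables at once. Keeping about $e^{6J}$ random states per site works, but leaves $e^{12J}$ entries per table. We reach the smaller number by combining samples of different sizes with signs. This idea comes from sparse grids [15] and multi-index Monte Carlo [8].

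### 3.1 A sparse sample of the interactions estimates the weight of every pattern

Fix a pair system. Let $\pi_v(a)$ be the $\mu_v$-probability of label $a$, and let $\mu_{v,a}$ be $\mu_v$ conditioned on that label. If $\pi_v(a)=0$, let $\mu_{v,a}$ be any distribution on $M_v$. Then

$$P_{\mathcal K}(\beta)\ \propto\ Y(\beta)\prod_v\pi_v(\beta_v),\qquad Y(\beta)=\int\prod_eW_e\ \prod_v d\mu_{v,\beta_v}.\tag{1}$$

Set

$$\ell=\big\lceil\log_2(1600n^2e^{\Delta J})\big\rceil,\qquad \eta=\frac1{40\Delta n\ell^2},\qquad \gamma=\eta^{2\Delta^2},\qquad \tau=\frac{e^{(2\Delta-2)J}}{\gamma^2}.$$

Note that $2^\ell\le\tau$.

For each site $v$ and label $a$, draw $X_{v,a,1},\dots,X_{v,a,2^\ell}$ from $\mu_{v,a}$, with all draws independent. For each *level* $r\in\{0,\dots,\ell\}$, let $\hat\mu^r_{v,a}$ be the empirical distribution of the first $2^r$ draws. Define signed measures

$$\nu^0_{v,a}=\hat\mu^0_{v,a},\qquad \nu^r_{v,a}=\hat\mu^r_{v,a}-\hat\mu^{r-1}_{v,a}\quad(r\ge1).$$

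For $r\ge1$, the measure $\nu^r_{v,a}$ gives weight $-2^{-r}$ to each of the first $2^{r-1}$ draws and $+2^{-r}$ to each of the next $2^{r-1}$, so it has total mass zero. At every level $|\nu^r_{v,a}|\le\hat\mu^r_{v,a}$, and $\sum_r\nu^r_{v,a}=\hat\mu^\ell_{v,a}$.

Now fix a bond $e=uv$ and labels $a,b$ at its ends. Let $\overline W_e$ be the mean of $W_e$ under $\mu_{u,a}\otimes\mu_{v,b}$. The *discarded part* of $W_e$ at levels $r,s$ is

$$B_e^{r,s}=\begin{cases}W_e\cdot\mathbf 1\big[W_e\le 2^{r+s}\,\overline W_e/\tau\big]&\text{if } r,s\ge1,\\ 0&\text{otherwise.}\end{cases}$$

Both $\overline W_e$ and $B_e^{r,s}$ depend on $a,b$, which we leave implicit. The *sketch* of the system is the collection of numerical arrays

$$\Big[(W_e-B_e^{r,s})(X_{u,a,i},X_{v,b,j})\Big]_{i\le2^r,\ j\le2^s},$$

one for each choice of $e,a,b,r,s$. Define

$$\hat Y(\beta)=\sum_{\vec r\in\{0,\dots,\ell\}^V}\ \int\prod_{e=uv}\big(W_e-B_e^{r_u,r_v}\big)\ \prod_v d\nu^{r_v}_{v,\beta_v}.\tag{2}$$

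For each $\beta$, this is a fixed polynomial in the entries of the sketch. Evaluating it requires no other knowledge of the system.

▶ **Lemma 4.** *Each array of the sketch has at most $\tau$ nonzero entries in expectation. For every $\beta\in K^V$,*

$$\mathbb E\,|\hat Y(\beta)-Y(\beta)|\le Y(\beta)/20 .$$

**Proof.** If $r=0$ or $s=0$, the array has at most $2^\ell\le\tau$ entries. Otherwise, Markov's inequality shows that each of its $2^{r+s}$ entries is nonzero with probability at most $\tau/2^{r+s}$.

For the second claim, fix $\beta$ and drop labels from the notation, so that $\mu_v$ now means $\mu_{v,\beta_v}$.

*Step 1: the full sample is accurate.* Let $Y'=\int\prod_eW_e\prod_vd\hat\mu^\ell_v$. We pass from $Y$ to $Y'$ by replacing $\mu_v$ with $\hat\mu^\ell_v$ one site at a time. With all states except that of $v$ fixed, the product $f$ of the weights at $v$ lies in $[e^{-\Delta J},1]$. Hence

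$$\mathbb E\Big|\int f\,d\hat\mu_v^\ell-\int f\,d\mu_v\Big|\le\Big(2^{-\ell}\!\int f\,d\mu_v\Big)^{1/2}\le\big(2^{-\ell}e^{\Delta J}\big)^{1/2}\!\int f\,d\mu_v\le\frac1{40n}\int f\,d\mu_v .$$

The measure at each other site $u$ is nonnegative and has expectation $\mu_u$, and different sites are independent. Each replacement therefore changes the integral by at most $Y/(40n)$ in expected absolute value. Thus $\mathbb E|Y'-Y|\le Y/40$.

*Step 2: expansion in discarded parts.* Expand the product in (2). Let $F$ be the set of bonds at which $-B_e$ is chosen, and let $V(F)$ be their endpoints. At every site outside $V(F)$, the sum over levels telescopes to $\hat\mu_v^\ell$. Terms with level zero at a site of $V(F)$ vanish. So

$$\hat Y-Y'=\sum_{\emptyset\ne F\subseteq E}(-1)^{|F|}\sum_{\vec r\in\{1,\dots,\ell\}^{V(F)}}I(F,\vec r),\tag{3}$$

where

$$I(F,\vec r)=\int\prod_{e=uv\in F}B_e^{r_u,r_v}\prod_{e\notin F}W_e\prod_{v\in V(F)}d\nu_v^{r_v}\prod_{v\notin V(F)}d\hat\mu_v^\ell .$$

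*Step 3: each term is small.* We claim that $\mathbb E|I(F,\vec r)|\le\eta^{|F|}Y$.

Greedily choose $F'\subseteq F$ so that no two of its bonds share a site or are joined by a bond of $E$. Each choice removes at most $2\Delta^2$ candidates, including itself, so $|F'|\ge|F|/(2\Delta^2)$.

Fix the states on $O=V\setminus V(F')$. Every bond meets at most one member of $F'$, so the integrand factors as $g_O\prod_{e\in F'}g_e$. Here $g_O$ collects the bonds inside $O$, and $g_e$ collects $e$ and the bonds meeting it. Let $g_O^*$ and $g_e^*$ be the same products with every $B$ replaced by $W$. Then $0\le g_O\le g_O^*$ and $0\le g_e\le g_e^*$.

Consider $e=uv\in F'$, with levels $r,s\ge1$. Write $\langle\cdot\rangle$ for the mean under $\mu_u\otimes\mu_v$. All weights are at most one, so

$$g_e\le B_e^{r,s}\le2^{r+s}\,\overline W_e/\tau .$$

At most $2\Delta-2$ other bonds meet $e$, so $\overline W_e\le e^{(2\Delta-2)J}\langle g_e^*\rangle$. Together these give

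$$\langle g_e^2\rangle\le2^{r+s}\gamma^2\langle g_e^*\rangle^2.\tag{4}$$

Let $g_e^\circ$ be obtained from $g_e$ by subtracting its mean in the first argument and then its mean in the second. This is an orthogonal projection, so $\langle(g_e^\circ)^2\rangle\le\langle g_e^2\rangle$. It does not change the integral against $\nu_u^r\otimes\nu_v^s$, since both measures have mass zero. The variables $g_e^\circ(X_{u,i},X_{v,j})$ are orthogonal for distinct pairs $(i,j)$. By (4),

$$\mathbb E\Big|\int g_e\,d\nu_u^r\,d\nu_v^s\Big|\le\big(2^{-r-s}\langle g_e^2\rangle\big)^{1/2}\le\gamma\,\langle g_e^*\rangle .$$

Now bound each $|\nu_v^{r_v}|$ on $O$ by $\hat\mu_v^{r_v}$, whose expectation is $\mu_v$. Draws at different sites are independent, so

$$\mathbb E|I(F,\vec r)|\le\gamma^{|F'|}\int g_O^*\prod_{e\in F'}\langle g_e^*\rangle\prod_{v\in O}d\mu_v=\gamma^{|F'|}Y\le\eta^{|F|}Y .$$

*Step 4: summation.* Each $F$ in (3) has at most $\ell^{2|F|}$ level assignments, and $|E|\le\Delta n/2$. Therefore

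$$\mathbb E|\hat Y-Y'|\le\big((1+\ell^2\eta)^{|E|}-1\big)Y\le(e^{1/80}-1)Y\le Y/40 .$$

Adding the bound from Step 1 proves the lemma. ◀

### 3.2 There are too few sketches to describe all targets

**Proof of Theorem 3.** We first make all numbers discrete. Round each value of $\ln W_e$ up to a multiple of $1/(\Delta n)$. The weights stay in $[e^{-J},1]$ and lie in a fixed set of at most $\Delta nJ+1$ values. Each $Y(\beta)$ grows by a factor between $1$ and $\exp(1)$. From now on, $Y$ refers to the rounded weights.

Next round each $\pi_v(a)$ up to a multiple $\pi'_v(a)$ of $\theta=e^{-\Delta J}/(nq)$, leaving $Y$ unchanged. Changing the label at one site changes $Y$ by a factor of at most $e^{\Delta J}$. So rounding at one site multiplies the total weight in (1) by at most $1+q\theta e^{\Delta J}=1+1/n$. No weight has decreased, and hence

$$P_{\mathcal K}\le e^2P',\qquad\text{where }\ P'(\beta)\propto Y(\beta)\prod_v\pi'_v(\beta_v).$$

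Take $\rho$ independent sketches, where $\rho$ is the least odd integer with $\rho\ge4(N+1)$. Let $\tilde Y(\beta)$ be the median of their estimates. By Lemma 4 and Markov's inequality, each estimate lies outside $[\frac12Y(\beta),\frac32Y(\beta)]$ with probability at most $1/10$. By Hoeffding's inequality and a union bound, the probability that some median lies outside its interval is at most $e^Ne^{-0.32\rho}<1/2$.

The sketches contain at most $A=\rho\,\Delta n\,q^2(\ell+1)^2$ arrays. With probability at least $1/2$, they have at most $2A\tau$ nonzero entries in total. So some outcome has both accurate medians and at most $2A\tau$ nonzero entries. For such an outcome, define the distribution

$$R(\beta)\ \propto\ \tilde Y(\beta)\prod_v\pi'_v(\beta_v).$$

Then $P'\le3R$, and so $P_{\mathcal K}\le3e^2R\le23R$.

Let $\mathcal R$ be the set of all distributions obtained in this way from some pair system. Each is determined by $\pi'$ and by the locations and values of the nonzero entries. Thus

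$$\ln|\mathcal R|\le nq\ln(2+1/\theta)+2A\tau\,\ln\!\big(1+A\,4^\ell(\Delta nJ+1)\big).$$

For fixed $\Delta$ we have $\ell=O(J+\ln n)$. The right side is therefore at most $e^{(2\Delta-2)J}$ times a polynomial in $n$, $q$ and $J$. ◀

A counting argument in the manner of Shannon [14] now shows that a random collection of slightly more than $e^{10J}$ patterns defeats every system.

▶ **Theorem 5.** *In either model, let $0\le J\le N/10$ and $m=\lceil e^{10J}(nq(J+1))^{C_6}\rceil$. Draw $\beta_1,\dots,\beta_m$ independently and uniformly from $K^V$. Let $Q$ be the law of a uniformly chosen $\beta_i$, moved by a uniformly random Euclidean motion in the anisotropic case. With probability at least $1-e^{-m}$, every system of strength at most $J$ satisfies*

$$D_{\mathrm{KL}}(Q\,\|\,P_{\mathcal K})\ \ge\ N-\ln(mn)-9\ =\ N-10J-O(\ln nq).$$

**Proof.** Apply Theorem 3 with $\Delta=6$, so that $|\mathcal R|\le e^m$. For each $R\in\mathcal R$, the product $\prod_iR(\beta_i)$ has expectation $e^{-Nm}$. By Markov's inequality and a union bound, with probability at least $1-e^{-m}$ all these products are at most $e^{(2-N)m}$. In that event, every system of strength at most $J$ has

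$$-\frac1m\sum_i\ln P_{\mathcal K}(\beta_i)\ge N-2-\ln23 .$$

The left side equals $-\sum_\beta Q(\beta)\ln P_{\mathcal K}(\beta)$. In the anisotropic case this uses the invariance of $P_{\mathcal K}$. Subtracting the entropy of $Q$, which is at most $\ln(24nm)$, gives the result. ◀

This proves the lower bounds in Theorem 2, since for $J>N/10$ they follow from $\mathcal E(J)\ge0$.

## 4 Copying Labels to Ten Bonds Enables Universality at the Threshold

The lower bound suggests a design. The target should be stored in the interaction table of a single pair of molecules, and each of the ten surrounding bonds should deliver one tenth of the label pattern. The central bond is itself too weak to impose the whole range of target probabilities. We therefore use ten such pairs, each imposing the tenth root of the probability.

The following lemma, proved in Appendix A.1, delivers the labels.

▶ **Lemma 6.** *There is an absolute constant $c_0$ such that, on the periodic lattice with $L\ge3$ and for every integer $0\le h\le n$, one can choose*

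- *a set $U$ of $h$ sites,*
- *ten distinct bonds, called readers, and*
- *for each $p\in U$ and each reader, a simple path, called a wire, from $p$ to an endpoint of that reader,*

*so that no wire uses a reader and each bond is used by at most $h/10+c_0$ wires. Wires of length zero are allowed.*

### 4.1 Optimal strength in the anisotropic model

▶ **Theorem 7.** *Let $Q$ be Euclidean invariant, let $0\le h\le n$ be an integer, and let $0<\varepsilon\le1$. There is an anisotropic system with zero chemical potentials and strength at most*

$$(h/10+c_0)\ln q+\ln(73n^2/\varepsilon)$$

*such that $P_{\mathcal K}(\beta)\ge e^{-\varepsilon}q^{h-n}Q(\beta)$ for all $\beta$. In particular, $D_{\mathrm{KL}}(Q\,\|\,P_{\mathcal K})\le(n-h)\ln q+\varepsilon$.*

We first build a *template* whose interactions depend on position. Take the wires of Lemma 6, put $c=h/10+c_0$, and let $Q_U$ be the marginal of $Q$ on $U$.

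A *register* is a variable with values in $K$. Each site has a label register. Each wire uses the label register at its starting site, and has a new register of its own at every later site that it visits. We add unused registers until all sites have the same number $D$, so that the state of a site lies in $K^D$.

The final registers of the wires to reader $t$ spell a word $\omega_t\in K^U$. This word is determined by the states at the reader's two endpoints. Define bond weights

$$\phi_e=\begin{cases}\big(q^hQ_U(\omega_t)\big)^{1/10}&\text{if $e$ is reader $t$,}\\[4pt] \displaystyle\prod_{\text{wires using }e}q\cdot\mathbf 1[\text{the wire's two registers on $e$ agree}]&\text{otherwise.}\end{cases}$$

All of these lie in $[0,q^c]$. The main point is that deleting bonds can never increase the total weight, even though the readers may then see different words.

▶ **Lemma 8.** *Let $\mathbb E$ denote the average over independent uniform values of all registers. For every set $H$ of bonds,*

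$$\mathbb E\prod_{e\in H}\phi_e\le1 .$$

*For the full set $E$ of bonds and every $\beta\in K^V$,*

$$\mathbb E\Big[\mathbf 1[\text{the label registers spell }\beta]\prod_{e\in E}\phi_e\Big]=q^{h-n}Q_U(\beta|_U).$$

**Proof.** Link consecutive registers along each wire. The links form a forest, with ten paths attached at the label register of each $p\in U$. Keep only the links on bonds of $H$.

The product of $\phi_e$ over the non-readers in $H$ is then a probability density with respect to $\mathbb E$. Under this density, registers are constant on each remaining tree, and different trees take independent uniform values. The letters of one word $\omega_t$ lie in different trees, so each $\omega_t$ is uniform on $K^U$. The tenth power of each reader's weight therefore has mean one. Hölder's inequality with ten factors, using the constant $1$ for readers outside $H$, gives the first claim.

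When $H=E$, the label registers are uniform on $K^V$ under this density, and every $\omega_t$ equals their restriction to $U$. The ten readers together contribute $q^hQ_U(\beta|_U)$, which gives the second claim. ◀

**Proof of Theorem 7.** As in [5], we give each molecule an address. The types are the pairs $(p,s)\in V\times K^D$, where $p$ is the address and $s$ is a state of template site $p$. The label of a type is the value of its label register.

For species $i=((p,s),o)$ and $j=((p',s'),o')$, put

$$\Phi^{\hat u}_{i,j}=\begin{cases}\phi_{pp'}(s,s')&\text{if } o=o'\text{ and }o(p'-p)\equiv\hat u \pmod L,\\0&\text{otherwise,}\end{cases}$$

and set

$$G^{\hat u}_{i,j}=-kT\ln\big(\zeta+\Phi^{\hat u}_{i,j}\big),\qquad\zeta=\frac{\varepsilon}{72n^2}.$$

These energies have both symmetries required in Section 2.2.1. The strength is at most $\ln(1+q^c/\zeta)\le c\ln q+\ln(73n^2/\varepsilon)$.

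Expand the product of the factors $\zeta+\Phi$ over bonds, as in the Fortuin–Kasteleyn representation [7]. Writing $F$ for the set of bonds at which $\zeta$ is chosen, we get

$$q^{-Dn}Z=\sum_{F\subseteq E}\zeta^{|F|}Z_F,\qquad Z_F=q^{-Dn}\sum_\sigma\prod_{e\notin F}\Phi_e(\sigma).$$

Consider a nonzero term of $Z_F$ and a component of the graph $(V,E\setminus F)$. On this component the orientation $o$ is constant. So is $x-op \pmod L$, where $p$ is the address of the molecule at site $x$. The component is thus a copy of part of the template, placed by one of the $24n$ Euclidean motions. In particular, its addresses are distinct.

Fix the motion of each component. The average over registers then factors over components, and each factor is at most one by Lemma 8. There are at most $|F|+1$ components, so $Z_F\le(24n)^{|F|+1}$. Since $|E|=3n$,

$$q^{-Dn}Z\le24n\,(1+24n\zeta)^{3n}\le24n\,e^{\varepsilon}.$$

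By Lemma 8 and the invariance of $Q$, the terms with $F=\emptyset$ and label pattern $\beta$ contribute

$$\sum_g q^{h-n}Q_U\big((\beta\circ g)|_U\big)\ \ge\ \sum_gq^{h-n}Q(\beta\circ g)\ =\ 24n\,q^{h-n}Q(\beta)$$

to $q^{-Dn}Z$. All other terms are nonnegative. Dividing gives $P_{\mathcal K}(\beta)\ge e^{-\varepsilon}q^{h-n}Q(\beta)$. ◀

### 4.2 Strength proportional to volume in the isotropic model

An isotropic molecule cannot tell which neighbor it is facing, so the rigidity used above is lost. A variant of the lookup table of [5], with a sharper count of defects, still achieves the optimal order. The proof is in Appendix A.2.

▶ **Theorem 9.** *For every distribution $Q$ on $K^V$ and every $0<\varepsilon\le1$, there is an isotropic system with a boundary that satisfies $P_{\mathcal K}\ge e^{-\varepsilon}Q$ and has strength at most*

$$\frac{N}{3-3/L}+(L+1)\ln n+\ln(7/\varepsilon).$$

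**Proof of Theorem 2.** The lower bounds were proved in Section 3. The two statements involving $\varepsilon$ follow from Theorem 7 with $h=n$ and from Theorem 9.

It remains to bound $\mathcal E(J)$ from above in the anisotropic model for general $J$. Apply Theorem 7 with $\varepsilon=1$ and the largest $h\le n$ whose strength bound is at most $J$.

- If $h=n$, the error is at most $1$.
- If $h<n$, maximality gives $h\ln q\ge10J-O(\ln nq)$, so the error is at most $N-10J+O(\ln nq)$.
- If no $h$ qualifies, then $J=O(\ln nq)$. We use one non-interacting type per label. This makes $P_{\mathcal K}$ uniform and the error at most $N$. ◀

## 5 Discussion

Species diversity is the resource that makes the models of [5] universal. Theorem 3 shows that interaction strength limits how much of this resource can be used. At energies of order $kT$, a mixture with any number of species has a label distribution that is dominated, within a constant factor, by a distribution with a description of polynomial length. Any positive answer to the question of liquid-like energies in [5] must therefore change the observable or restrict the targets, as its authors anticipated. A larger but fixed interaction range does not avoid this conclusion, since Theorem 3 holds on every graph of bounded degree.

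Related limits are known in other settings. Martens et al. [12] showed that restricted Boltzmann machines with bounded weights need very many hidden units for certain distributions. Reinhart and De les Coves [13] extended such results to higher-order interactions. Aharonov and Zhou [1] and Harley et al. [9] showed that some simulations of quantum Hamiltonians require interaction strengths that grow with system size. On the constructive side, universal spin models [6] reproduce arbitrary Boltzmann distributions by adding sites and strong couplings. In our setting the sites are fixed, all hidden information lies inside the molecules, and there is no limit on its amount.

Our results concern equilibrium energies and do not bound relaxation times. We have not optimized the constants in the logarithmic terms, so the results should be read asymptotically. The hard targets of Theorem 5 are random, and it would be useful to find explicit targets that need much more strength than the area law predicts. Finally, the isotropic constant remains between $1/10$ and $1/3$. Determining it would show whether directional binding lowers the interaction strength needed for universality.

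## A Appendix

### A.1 Proof of Lemma 6

**Proof.** If $L<250$, take any $U$, choose ten readers outside a spanning tree, and route all wires in the tree. There are at most $10\cdot250^3$ wires, which we absorb into $c_0$. Assume now that $L\ge250$.

A *line* is an axis-parallel cycle of the lattice. Order the sites by the value of $x+y+z\bmod L$, and let $U$ consist of the first $h$. Each value is taken by $L^2$ sites and exactly once on every line. So every line contains at most $\lceil h/L^2\rceil$ sites of $U$.

For $t=1,\dots,10$, reader $t$ joins $(3t,3t,3t)$ to $(3t,3t,3t+1)$. Call the twenty coordinate values $3t$ and $3t+1$ *reserved*. The five lines through the endpoints of a reader are its *trunks*. The fifty trunks are distinct, so they share no bonds. Both fixed coordinates of every trunk are reserved.

Fix a reader. Assign each $p\in U$ one of its trunks, using each trunk at most $\lceil h/5\rceil$ times. Also assign $p$ an unreserved value $b(p)$, using each value at most $\lceil h/(L-20)\rceil$ times. Route from $p$ in four stages.

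1. Change each reserved coordinate in turn to its unreserved neighbor, by a step $3j\to3j-1$ or $3j+1\to3j+2$.
2. Move parallel to the assigned trunk until the coordinate in that direction equals $b(p)$.
3. Keeping that coordinate fixed, move to the trunk along at most two straight segments.
4. Follow the trunk to the reader.

To choose directions in stage 4, cut the trunk open at the reader, removing the reader bond if the trunk contains it. This gives a path whose two ends are endpoints of the reader. Sort the routes by their entry points along this path. Send the first half to its beginning and the rest to its end. Each bond of the trunk is then used by at most $\lceil h/10\rceil$ routes in this stage.

For the fixed reader, we count the routes using a given bond in the other stages.

- In stage 1, the bond determines one coordinate of $p$, and determines the other two up to $\pm1$. This gives at most $9$ routes.
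- In stage 2, $p$ lies on one of nine lines parallel to the bond. This gives at most $9\lceil h/L^2\rceil$ routes.
- In stage 3, $b(p)$ is one of the two fixed coordinates of the bond. This gives at most $2\lceil h/(L-20)\rceil$ routes.

Stages 2 and 3 use only lines with an unreserved fixed coordinate, so they use no trunk bonds and hence no readers. Stages 1 and 4 avoid readers by construction. Summing over the ten readers, a trunk bond carries at most $\lceil h/10\rceil+90$ routes. Any other bond carries at most

$$200+10h\Big(\frac9{L^2}+\frac2{L-20}\Big)\le200+\frac h{10}.$$

Erasing loops makes each route a simple path and increases none of these counts. ◀

### A.2 Proof of Theorem 9

**Proof.** For each $p\in V$ and each $\beta$ with $Q(\beta)>0$, include a species $(p,\beta)$. It has address $p$, pattern $\beta$, label $\beta_p$ and chemical potential $-\frac{kT}n\ln Q(\beta)$. The address of a boundary species is its position.

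Let $\Phi_{i,j}=1$ if the addresses of $i$ and $j$ are adjacent and, when both have patterns, their patterns agree. Otherwise let $\Phi_{i,j}=0$. Put

$$G_{i,j}=-kT\ln(\zeta+\Phi_{i,j}),\qquad \lambda=\frac N{3-3/L},\qquad\zeta=\frac{\varepsilon\,e^{-\lambda}}{6n^{L+1}} .$$

The strength is at most $\ln(1+1/\zeta)$, which is within the stated bound.

Bonds between boundary sites contribute a constant, which we omit. At most $6n$ bonds remain. Expand $Z=\sum_F\zeta^{|F|}Z_F$ as before, where $Z_F$ is the total chemical-potential weight of the configurations with $\Phi=1$ on all bonds outside $F$.

We first count addresses. Suppose that the straight path from $(-1,y,z)$ to $(L,y,z)$, with $0\le y,z<L$, contains no bond of $F$. Its addresses form a walk of $L+1$ steps between those two points, so each molecule on it sits at its own address. At most $|F|$ such paths contain a bond of $F$. Hence there are at most $n^{L|F|}$ assignments of addresses.

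We next sum over patterns. The pattern is constant on each component $S$ of the graph on $V$ with $F$ deleted. By concavity, $\sum_\beta Q(\beta)^{|S|/n}\le e^{N(1-|S|/n)}$. Therefore

$$Z_F\le n^{L|F|}\exp\Big(N\sum_S\big(1-|S|/n\big)\Big).\tag{5}$$

Deleting $F$ cuts the $3L^2$ axis-parallel lines of $V$ into at most $3L^2+|F|$ segments, each contained in one component. Write $|S|=s^3$, where $s$ is real and $1\le s\le L$. The Loomis–Whitney inequality [11] states that the product of the sizes of the three coordinate-plane projections of $S$ is at least $|S|^2$. Their sum is thus at least $3s^2$, so $S$ contains at least $3s^2$ segments. Since $\sum_Ss^3=L^3$,

$$|F|\ge3\sum_Ss^2-3L^2=3\sum_Ss^2\Big(1-\frac sL\Big).$$

Because $1\le s\le L$, we also have

$$1-\frac{|S|}n=\Big(1-\frac sL\Big)\Big(1+\frac sL+\frac{s^2}{L^2}\Big)\le\frac{s^2(1-s/L)}{1-1/L}.$$

Substituting these two bounds in (5) gives $Z_F\le(n^Le^\lambda)^{|F|}$. Hence

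$$Z\le\Big(1+\frac{\varepsilon}{6n}\Big)^{6n}\le e^\varepsilon .$$

For each $\beta$ with $Q(\beta)>0$, the configuration $p\mapsto(p,\beta)$ has label pattern $\beta$ and weight at least $Q(\beta)$. Thus $P_{\mathcal K}(\beta)\ge e^{-\varepsilon}Q(\beta)$. ◀
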